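# A SHORT PROOF OF THE LE–NGUYEN CONDITION FOR IDENTIFICATION IN THE LIMIT FROM TEXT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In grammatical inference from text, a learner reads the strings of an unknown language one at a time and must eventually settle on a grammar for it [1]. The difficulty is that no such string ever refutes a guess which is too large.

Extending work of Wharton [2], Le Thanh Hai and Nguyen Quang Minh [3] gave a metric condition under which this difficulty can be overcome. Their main theorem [3, Theorem 5.1] concerns an acceptable class of grammars and an effective weighted metric. It states that a particular algorithm identifies the class, provided that no sequence of distinct languages of the class converges from underside.

The proof in [3] shows in turn that the samples converge, that certain finite test sets converge, that the truncated wrong guesses converge (by a squeeze lemma), and that the wrong guesses themselves converge. It then argues separately that these guesses are distinct and lie on the underside. We replace all these steps by one chain of inequalities, which rests on the following observation. A guess lighter than the target adds less weight than it omits, and a guess compatible with the sample omits only strings not yet seen. A guess with both properties is therefore close to the target.

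We know of no proof of this theorem other than that of [3]. Angluin's characterization [4] of the identifiable classes concerns the existence of a learner rather than the success of a prescribed one. The selection rule of [3] is close to the "critical languages" of Kleinberg and Mullainathan [5], and the opening step of our proof is common to [3] and [5, (4.3)]. Identification with the help of inclusion tests is treated in [4] and, for critical languages, by Kalavasis, Mehrotra and Velegkas [6]. Our proofs assume no result from these papers.

Sections 2, 3 and 4 recall the model, the metrics and the forms of convergence used in [3].

Section 5 proves the main theorem. The same argument, with a standard converse, gives the characterization by convergence from inside [3, Theorem 5.2]. It holds for learners that need not be computable, and for computable learners when inclusion is decidable. We also show that decidable equivalence, the assumption printed in [3], does not suffice for computable learners.

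## 2. THE MODEL OF IDENTIFICATION

Languages are subsets of $T^+$, where $T$ is a finite alphabet. The length of a string $x$ is $l(x)$.

**Definition 2.1:** A class $\Gamma=\langle G_1,G_2,\ldots\rangle$ of grammars is *acceptable* if the list is effective and "$x\in L(G_i)$" is decidable from $x$ and $i$. We write $L_i=L(G_i)$ and $L(\Gamma)=\{L_1,L_2,\ldots\}$. Repetitions are allowed.

**Definition 2.2:** A *text* for $L$ is a sequence $y_1,y_2,\ldots$ whose set of terms is $L$. The *sample* at time $t$ is $S_t=\{y_1,\ldots,y_t\}$. The grammar $G_i$ is *compatible* with it if $S_t\subseteq L_i$.

**Definition 2.3:** A *learner* assigns a grammar $A_t\in\Gamma$ to each initial segment $y_1,\ldots,y_t$ of a text for a member of $L(\Gamma)$. It *identifies $L$ in the limit* if, on every text for $L$, the sequence $A_t$ is eventually constant and its final value generates $L$. It identifies $L(\Gamma)$ if it identifies every member.

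## 3. WEIGHTED METRICS ON LANGUAGES

**Definition 3.1:** Give each string $x$ a positive rational weight $w(x)$, the weights having sum $1$. The *norm* and the *weighted metric* are

$$\|L\|=\sum_{x\in L}w(x),\qquad d(M,L)=\|M-L\|+\|L-M\|.$$

**Definition 3.2:** The metric is *effective* if:

(i) strings of equal length have equal weight;

(ii) each string weighs more than all longer strings together.

## 4. THE CONVERGENCE OF SEQUENCES OF LANGUAGES

**Definition 4.1:** A sequence $\langle M_1,M_2,\ldots\rangle$ *converges* to $L$ if $d(M_n,L)\to0$.

**Definition 4.2:** The convergence is *from underside* if $\|M_n\|\le\|L\|$ for all $n$. It is *from inside* if $M_n\subseteq L$ for all $n$.

The theorems of [3] do not say whether the limit must belong to $L(\Gamma)$. We exclude only limits in $L(\Gamma)$, which gives the stronger form of the main theorem.

## 5. THE IDENTIFICATION THEOREMS

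**Algorithm 5.1** ([3]): Put $s(0)=0$. At time $t\ge1$:

(i) Let $s(t)$ be the least integer greater than $s(t-1)$ for which

$$\Sigma_t=\{\,i\le s(t)\mid S_t\subseteq L_i\,\}$$

is nonempty.

(ii) Let $K_t$ be the set of strings of length at most $m(t)$, where $m(1)=l(y_1)$ and, for $t>1$,

$$m(t)=1+\max\{m(t-1),l(y_1),\ldots,l(y_t)\}.$$

Output $A_t=G_j$ for the largest $j\in\Sigma_t$ such that

$$L_j\cap K_t\subsetneq L_i\cap K_t\quad\text{for all } i\in\Sigma_t \text{ with } i<j. \tag{1}$$

Step (i) terminates because a grammar for the target is compatible. The least element of $\Sigma_t$ satisfies (1), so the output exists, and it is found by finitely many membership tests. Both $s(t)$ and $m(t)$ are at least $t$.

**Theorem 5.1** (Le and Nguyen): *Let $\Gamma$ be acceptable and let $d$ be an effective weighted metric. Suppose that no sequence of distinct languages of $L(\Gamma)$ converges from underside to a member of $L(\Gamma)$. Then Algorithm 5.1 identifies $L(\Gamma)$ in the limit.*

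**Proof:** Fix a text for $L\in L(\Gamma)$, and let $k$ be the least index with $L_k=L$. Consider $i<k$. If $L_i$ omits a string of $L$, then $i\notin\Sigma_t$ once that string has appeared. Otherwise $L\subsetneq L_i$, and $L\cap K_t\subsetneq L_i\cap K_t$ once $K_t$ meets $L_i-L$. Hence, for all large $t$, the index $k$ belongs to $\Sigma_t$ and satisfies (1).

Suppose that $A_t\ne G_k$ at such a time, and put $M=L(A_t)$. The chosen index exceeds $k$, so (1) gives $M\cap K_t\subsetneq L\cap K_t$. Thus $K_t$ misses $M-L$ and meets $L-M$. Since each string of $K_t$ outweighs $T^+-K_t$, and since $S_t\subseteq M$,

$$\|M-L\|\;\le\;\|T^+-K_t\|\;<\;\|L-M\|\;\le\;\|L-S_t\|. \tag{2}$$

Therefore

$$\|M\|<\|L\|\qquad\text{and}\qquad 0<d(M,L)<2\|L-S_t\|.$$

The last bound tends to $0$, because the text exhausts $L$ and the weights are summable. If $A_t\ne G_k$ infinitely often, we can thus select languages $M$ whose distances from $L$ decrease strictly to $0$. They are distinct and converge to $L$ from underside, contrary to the hypothesis. So $A_t=G_k$ for all large $t$. ∎

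This completes the proof of the main theorem. The squeeze argument of [3] needs $S_t\subseteq K_t$, but (2) does not. The theorem therefore also holds if one simply takes $m(t)=t$.

The rest of the section concerns the second theorem of [3].

**Algorithm 5.2** ([3]): Proceed as in Algorithm 5.1, with $K_t=T^+$ for all $t$.

This always defines a learner. It is computable if "$L_i\subseteq L_j$" is decidable from $i$ and $j$.

**Theorem 5.2:** *Let $\Gamma$ be acceptable and let $d$ be any weighted metric. The following are equivalent:*

*(a) no sequence of distinct languages of $L(\Gamma)$ converges from inside to a member of $L(\Gamma)$;*

*(b) Algorithm 5.2 identifies $L(\Gamma)$ in the limit;*

*(c) some learner, not necessarily computable, identifies $L(\Gamma)$ in the limit.*

*In particular, if inclusion is decidable, (a) is necessary and sufficient for identification by a computable learner.*

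**Proof:** (a) implies (b). Apply the preceding proof with $K_t=T^+$. Now $\|T^+-K_t\|=0$, so (2) holds for any weights. Moreover $M\subsetneq L$, so the sequence obtained converges from inside.

(b) implies (c) trivially.

(c) implies (a). We use the diagonal argument of [1] and [4]. Suppose that a learner identifies $L(\Gamma)$, and that distinct members $M_n$ converge from inside to a member $L$. Discarding at most one term, we have $M_n\ne L$ for all $n$. A finite set $D\subseteq L$ lies in $M_n$ as soon as $d(M_n,L)$ is below the weight of every string of $D$.

Let $z_1,z_2,\ldots$ be a text for $L$. We build another in stages. At stage $j$, append $z_j$ and choose an $M_n$ containing all strings written so far. Then append successive terms of a text for $M_n$ until the learner outputs a grammar for $M_n$. This must happen, since the learner identifies $M_n$. The result is a text for $L$ on which the learner errs infinitely often, a contradiction. ∎

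Both algorithms read the text as a sequence, whereas Definition 2.7 of [3] describes a learner as a function of the set $S_t$. If computability is not required, Theorem 5.2 holds for that notion too. Output the first grammar whose language is minimal under inclusion among the members containing $S_t$, or $G_1$ if there is none. Under (a), the target $L=L_k$ is eventually minimal, since $S_t\subseteq M\subsetneq L$ implies $0<d(M,L)\le\|L-S_t\|$. Taking $k$ least, each earlier language either properly contains $L$ or is eventually incompatible, so the output is eventually $G_k$.

In [3], the second theorem assumes decidable *equivalence*, although its algorithm tests *inclusion*. For computable learners the difference matters. The following construction is a variant of Angluin's counterexample [4, Theorem 2].

**Proposition 5.3:** *There is an acceptable class with decidable equivalence which satisfies (a) and is identified by no computable learner.*

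**Proof:** Let $T=\{a,b\}$ and $u_{e,n}=a^eb^n$. For $e\ge1$ and $s\ge0$ we define languages $U_e$ and $V_{e,s}$, with *names* $e$ and $(e,s)$. Let $P_1,P_2,\ldots$ list the partial computable maps from finite sequences of strings to names.

For each $e$, run a process which keeps a counter and a finite sequence $\sigma$, initially empty. At step $0$ the counter is set to $0$. Whenever the counter is set to $s$, append $u_{e,0},\ldots,u_{e,s}$ to $\sigma$. In the following steps simulate $P_e(\sigma)$, one instruction per step.

- If it returns a name other than $(e,s)$, append $u_{e,s}$ and restart the simulation.
- If it returns $(e,s)$ at step $r$, set the counter to $r$.

Let $c_e(r)$ be the value of the counter after step $r$, and put

$$U_e=\{u_{e,n}\mid n\ge0\},\qquad V_{e,s}=\{u_{e,0},\ldots,u_{e,s}\}\cup\{b^ea^r\mid r>s,\ c_e(r)\ne s\}.$$

Membership is uniformly decidable, so we can effectively list one grammar for each name and obtain an acceptable class. The strings beginning with $a$ determine the name of a language. Hence the languages are distinct and equivalence is decidable.

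A member contained in $V_{e,s}$ is some $V_{e,s'}$ with $s'\le s$. A member properly contained in $U_e$ is some $V_{e,s}$ with $c_e(r)=s$ for all $r>s$, and there is at most one such $s$. Thus each member contains only finitely many others, and (a) holds.

A computable learner, with its outputs translated into names, is some $P_e$. If the counter for $e$ changes infinitely often, then $\sigma$ grows into a text for $U_e$ on which $P_e$ errs infinitely often. Otherwise the counter has a final value $s$, set at step $s$, and $V_{e,s}=\{u_{e,0},\ldots,u_{e,s}\}$. The sequence $\sigma$ after that step, followed by $u_{e,s}$ forever, is a text for $V_{e,s}$. On this text $P_e$ either fails to answer at some point or returns $(e,s)$ only finitely often. In both cases it does not identify the class. ∎

## 6. CONCLUSION

The main theorem of [3] follows, for the original algorithm and under the original hypotheses, from the chain (2). That chain shows at once that a late wrong guess is lighter than the target, different from it and close to it. None of the convergence lemmas of [3] is needed. The case $K_t=T^+$ gives the sufficiency part of the second theorem, whose computable form holds with decidable inclusion but can fail with decidable equivalence alone.

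## REFERENCES

[1] Gold, E.M., Language identification in the limit. Information and Control 10 (1967), pp. 447–474.

[2] Wharton, R.M., Grammatical inference and approximation. Technical Report No. 51, Department of Computer Science, University of Toronto, 1973. (Cited after [3].)

[3] Le Thanh Hai and Nguyen Quang Minh, The classes of languages can be identified in the limit from text presentations. MTA SZTAKI Közlemények 37 (1987), pp. 97–116.

[4] Angluin, D., Inductive inference of formal languages from positive data. Information and Control 45 (1980), pp. 117–135.

[5] Kleinberg, J. and Mullainathan, S., Language generation in the limit. NeurIPS 2024; arXiv:2404.06757.

[6] Kalavasis, A., Mehrotra, A. and Velegkas, G., On the limits of language generation: trade-offs between hallucination and mode collapse. STOC 2025; arXiv:2411.09642.

## Summary

Le and Nguyen showed that their inference algorithm identifies an acceptable class from text if no sequence of distinct languages of the class converges from underside in an effective weighted metric. A short, self-contained proof is given, based on one chain of inequalities. With a standard converse, it also yields their characterization by convergence from inside, for unrestricted learners and, when inclusion is decidable, for computable learners. An example shows that decidable equivalence is not enough in the computable case.
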